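# A short proof of adaptive shrinkage in pathway-based Bayesian factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models that use gene set annotations should discard the annotated or the unannotated part of the loadings when that part carries no signal. Mauri et al. (2026) showed that their method, BASIL, has this property: the empirical Bayes prior variance of an absent component tends to zero in probability. Their argument relies on recovering the latent factor subspace and on estimates for several random matrices. Here, we give a self-contained proof that does not recover the factors. It consists of a permutation symmetry, one Gaussian moment calculation, and the law of large numbers. It requires no condition on the strength of the signal and no upper bound on the number of genes. Adding a standard bound on the norm of a Gaussian matrix gives the rate $1/n+1/p$ for $n$ samples and $p$ genes, even when the number of factors is selected from the data.

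## 1 Introduction

Gene expression studies measure thousands of genes on comparatively few samples, and factor models are a common way to summarize the dependence among them. Curated gene sets can make the factors easier to interpret. However, the relevance of these annotations varies from one study to the next, so the weight they receive should be learned from the data.

Mauri et al. (2026) address this problem with Bayesian Analysis with gene-Sets Informed Latent space (BASIL). The loadings are split into a component spanned by the gene sets and an orthogonal remainder, each with its own prior variance. The factors are estimated by principal components, following Chattopadhyay et al. (2024), and the two variances are chosen by empirical Bayes. The main theorem of Mauri et al. (2026) says that if either component is zero, its estimated prior variance vanishes asymptotically. Mauri and Dunson (2026) obtain a related result for a different estimator, which shrinks redundant columns of the loadings.

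The original proof is the only one we are aware of. It compares the estimated factor subspace with the true one, using a perturbation bound attributed to Chattopadhyay et al. (2024). Four further propositions bound norms of the noise and data matrices and expand the numerator and denominator of the estimator around their population values. This route needs strong factors and the correct latent dimension, since otherwise the two subspaces need not be close.

We show that the comparison can be skipped. In the directions of an absent component the data are pure noise, and the only difficulty is that the principal components depend on that noise. However, they treat all noise directions alike, so each direction contributes the same expected amount to the fit. It is therefore enough to bound the total contribution, and no projection of fixed rank captures more than a vanishing fraction of the noise. The same bound shows that nearly all the noise remains in the residuals, which controls the denominator.

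Both ingredients are classical. Invariance in the directions orthogonal to the signal is used by Paul (2007) to study sample eigenvectors, and by Zhong et al. (2022) in empirical Bayes principal component analysis. The fact that low-rank projections capture little noise is a standard step in the analysis of panel data (Bai, 2009; Moon and Weidner, 2015). Our contribution is to observe that together they prove the theorem, under fewer assumptions.

Section 2 states the results, and the proofs are in the supplementary material below.

## 2 Adaptive shrinkage in BASIL

### 2.1 Setup

The data matrix $Y\in\mathbb R^{n\times p}$ has rows $y_1^\top,\dots,y_n^\top$ given by

$$
y_i=\Lambda\eta_i+\epsilon_i,\qquad \eta_i\sim N_k(0,I_k),\qquad \epsilon_i\sim N_p(0,\sigma^2I_p), \tag{1}
$$

with all the $\eta_i$ and $\epsilon_i$ independent. Gene set membership is recorded in a known $p\times q$ matrix $C$ of rank $q$, where $1\le q<p$. The loadings satisfy

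$$
\Lambda=C\Gamma+\Psi,\qquad C^\top\Psi=0. \tag{2}
$$

Let the columns of $B_{\mathcal C}\in\mathbb R^{p\times q}$ and $B_{\mathcal N}\in\mathbb R^{p\times(p-q)}$ be orthonormal bases of the column space of $C$ and of its orthogonal complement. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean or spectral norm.

### 2.2 Prior distributions and hyperparameter tuning

Given $\sigma^2$, BASIL assigns independent centered Gaussian priors to the entries of $B_{\mathcal C}^\top\Lambda$ and $B_{\mathcal N}^\top\Lambda$, with variances $\tau_\Gamma^2\sigma^2$ and $\tau_\Psi^2\sigma^2$, respectively. Let $UDV^\top$ be the singular value decomposition of $Y$ truncated at rank $k<\min(n,p)$, and put $P=UU^\top$. The empirical Bayes estimates are

$$
\hat\sigma^2=\frac{\|(I_n-P)Y\|_F^2}{(n-k)p},\qquad
\hat\tau_\Gamma^2=\frac{\|B_{\mathcal C}^\top VD\|_F^2}{nkq\,\hat\sigma^2},\qquad
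\hat\tau_\Psi^2=\frac{\|B_{\mathcal N}^\top VD\|_F^2}{nk(p-q)\,\hat\sigma^2}. \tag{3}
$$

Since $Y$ has a density, its $\min(n,p)$ singular values are almost surely positive and distinct. Thus $\hat\sigma^2>0$, and $P$ is a function of $YY^\top$, namely the projection onto its $k$ leading eigenvectors.

### 2.3 Theoretical support

We work under three conditions.

**Assumption 1.** *The data follow (1)–(2), with parameters $\Lambda_0=C\Gamma_0+\Psi_0$ and $\sigma_0^2>0$.*

Mauri et al. (2026) write the orthogonality condition as $C\Gamma_0\perp\Psi_0$ in their first assumption. The form $C^\top\Psi_0=0$ is the one imposed in their model (their Section 2.2) and used in their proof. Without it, every loading matrix could be written with $\Gamma_0=0$.

**Assumption 2.** *The dimension $p=p_n$ tends to infinity with $n$.*

The relative growth of $n$ and $p$ is unrestricted. The matrix $C$ and the parameters may vary with $n$, and either $q$ or $p-q$ may stay bounded.

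**Assumption 3.** *The latent dimension $k$ is a known constant.*

The original analysis also treats $k$ in this way. We relax the condition in Proposition 1.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and let $n\to\infty$. If $\Psi_0=0$, then $\hat\tau_\Psi\to0$ in probability. If $\Gamma_0=0$, then $\hat\tau_\Gamma\to0$ in probability.*

This is Theorem 1 of Mauri et al. (2026) with two hypotheses removed: that $\log(p)/n=O(1)$, and that all $k$ singular values of $\Lambda_0$ are of order $\sqrt p$. The prior variance of an absent component therefore vanishes even when the factors are too weak to be estimated.

The next result is not needed for Theorem 1. It shows that a small change to the proof gives a rate and allows a data-dependent latent dimension.

**Proposition 1.** *Suppose that Assumptions 1–2 hold and $\operatorname{rank}(\Lambda_0)\le p/2$. Let $\hat k\in\{1,\dots,k_{\max}\}$ be a measurable function of the singular values of $Y$, where $k_{\max}=o\{\min(n,p)\}$ is nonrandom. Compute $U,D,V$ and (3) with $\hat k$ in place of $k$. Then $\hat\tau_\Psi^2=O_{\mathbb P}(1/n+1/p)$ if $\Psi_0=0$, and $\hat\tau_\Gamma^2=O_{\mathbb P}(1/n+1/p)$ if $\Gamma_0=0$.*

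Here $\hat k$ need not be consistent. The proposition covers the information criterion of Mauri et al. (2026), evaluated with a common residual variance as in (1), because the residual sum of squares at each rank is a function of the singular values.

## 3 Discussion

We have shown that the adaptive shrinkage of BASIL follows from the symmetry of the noise and the low rank of the fit. The accuracy of the estimated factors plays no role. It remains relevant to other questions, such as the coverage of credible intervals, which we do not address.

Our symmetry step uses the spherical Gaussian errors in (1). It is no longer exact when residual variances differ across genes, or when the columns of $Y$ are standardized before fitting. An approximate version for those settings would be a useful extension.

---

# Supplementary Material

## S.1 Proofs of theoretical results

### Proof of the main result

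*Proof of Theorem 1.* Let $(B,m,\hat\tau)$ stand for $(B_{\mathcal N},p-q,\hat\tau_\Psi)$ when $\Psi_0=0$, and for $(B_{\mathcal C},q,\hat\tau_\Gamma)$ when $\Gamma_0=0$. In both cases $B^\top\Lambda_0=0$.

Put $\nu=p-\operatorname{rank}(\Lambda_0)$, so that $\nu/p\to1$. Extend $B$ to a $p\times p$ orthogonal matrix $Q$ whose first $\nu$ columns are orthogonal to the columns of $\Lambda_0$, and write

$$
YQ/\sigma_0=[\,G\ \ A\,],\qquad G=[\,g_1\ \cdots\ g_\nu\,].
$$

The first $\nu$ columns contain no signal, so the entries of $G$ are independent standard Gaussian variables, independent of $A$. Also, $YB/\sigma_0=[\,g_1\ \cdots\ g_m\,]$. Define

$$
a=\frac1{nm}\sum_{j=1}^m\|Pg_j\|^2,\qquad
b=\frac1{n\nu}\sum_{j=1}^\nu\|Pg_j\|^2,\qquad
c=\frac{\|(I_n-P)Y\|_F^2}{\sigma_0^2\,n\nu}.
$$

Since $VD=Y^\top U$, we have $\|B^\top VD\|_F=\|PYB\|_F$, and (3) becomes

$$
\hat\tau^2=\frac{(n-k)p}{n\nu}\cdot\frac{a}{kc}. \tag{S.1}
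$$

The first factor tends to one. It remains to show that $a\to0$ and that $c$ is bounded away from zero, in probability.

1. **All noise directions contribute equally.** Permuting the columns of $G$ preserves the distribution of $(G,A)$. It also leaves $YY^\top=\sigma_0^2(GG^\top+AA^\top)$, and hence $P$, unchanged. Thus $\mathbb E\|Pg_j\|^2$ does not depend on $j$, and $\mathbb Ea=\mathbb Eb$.

2. **The fit captures little noise.** By the Cauchy–Schwarz inequality, $n\nu\, b=\operatorname{tr}(PGG^\top)\le\sqrt k\,\|GG^\top\|_F$. Separating the terms with $j=l$ from the others gives
$$
\mathbb E\|GG^\top\|_F^2=\sum_{j,l=1}^\nu\mathbb E\big[(g_j^\top g_l)^2\big]=\nu n(n+2)+\nu(\nu-1)n=n\nu(n+\nu+1).
$$
Therefore
$$
\mathbb Ea=\mathbb Eb\le\Big\{\frac{k(n+\nu+1)}{n\nu}\Big\}^{1/2}\to0,
$$
and $a,b\to0$ in probability by Markov's inequality.

3. **The rest of the noise stays in the residuals.** Multiplying $Y$ by $Q$ and discarding the columns of $A$ gives
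$$
c\ge\frac{\|(I_n-P)G\|_F^2}{n\nu}=\frac{\|G\|_F^2}{n\nu}-b.
$$
The right side tends to one in probability, by the law of large numbers and Step 2.

Substituting in (S.1) shows that $\hat\tau\to0$ in probability. $\square$

### Proof of the rate

We use one external result (Vershynin, 2012, Corollary 5.35): if $G$ is an $n\times\nu$ matrix of independent standard Gaussian variables, then

$$
\mathbb P\big(\|G\|>\sqrt n+\sqrt\nu+t\big)\le2e^{-t^2/2}\qquad(t\ge0).
$$

The positive part of $\|G\|-\sqrt n-\sqrt\nu$ thus has second moment at most $\int_0^\infty4te^{-t^2/2}\,dt=4$. Consequently, $\mathbb E\|G\|^2\le3(n+\nu+4)$.

*Proof of Proposition 1.* Keep the notation above, with $P$ now of rank $\hat k$. Identity (S.1) holds with $\hat k$ in place of $k$, and its first factor is at most $2$ because $\nu\ge p/2$.

Both $P$ and $\hat k$ are functions of $YY^\top$, so Step 1 applies to the variables $\|Pg_j\|^2/\hat k$. Since $\|PG\|_F^2\le\hat k\|G\|^2$,

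$$
\mathbb E(a/\hat k)=\mathbb E(b/\hat k)\le\frac{3(n+\nu+4)}{n\nu}=O\Big(\frac1n+\frac1p\Big).
$$

In particular, $\mathbb Eb\le k_{\max}\,\mathbb E(b/\hat k)\to0$. Step 3 then gives $c\ge1/2$ with probability tending to one. On this event $\hat\tau^2\le4a/\hat k$, and Markov's inequality completes the proof. $\square$

## S.2 Additional details on subspace recovery

For strong factors and known $k$, the rate in our Proposition 1 can also be read off from the statements of Propositions 1 and 5 of Mauri et al. (2026). That derivation uses their Proposition 2, which asserts that $\|P-U_0U_0^\top\|$ is at most a constant times $1/n+1/p$ with probability tending to one. Here $U_0$ is an orthonormal basis of the true factor subspace. The following example shows that this bound is too strong as stated there.

Take $k=1$, $\sigma_0=1$ and $\Lambda_0=(1,\dots,1)^\top$. Then $U_0=\eta/\|\eta\|$, where $\eta=(\eta_1,\dots,\eta_n)^\top$. Conditionally on $Y$, the projection $P$ is fixed and $\eta$ is Gaussian with covariance $I_n/(1+p)$. Hence $(1+p)\|(I_n-P)\eta\|^2$ is conditionally a noncentral $\chi^2_{n-1}$ variable, which is stochastically at least as large as a central one. Since $\|\eta\|^2/n\to1$ in probability,

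$$
\|P-U_0U_0^\top\|\ge\frac{\|(I_n-P)\eta\|}{\|\eta\|}\ge\frac1{2\sqrt p}
$$

with probability tending to one. When $p=n$, this is of larger order than $1/n+1/p$.

The proofs in Section S.1 use no bound on this distance, so both the theorem of Mauri et al. (2026) and the rate $1/n+1/p$ hold regardless.
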